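\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Curvature-Free Proof of the Error Bound for\\ Regression with Continuous Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for Huber-type regression are usually built from two estimates: one for the gradient at the true parameter, and one for the empirical curvature throughout a neighborhood. Guo, Wang and Yi follow this route for the piecewise loss in their GRAIN method. We give a proof that needs no estimate of empirical curvature. Because the gradient is monotone, its values on a $1/2$-net of a single sphere locate every minimizer, and one scalar Chernoff bound controls those values. Under weaker hypotheses than theirs, the estimation error lies between $b_\tau/2$ and $3b_\tau/2$, up to $O(\sqrt{(d+s)/N})$, with probability at least $1-e^{-s}$. Here $b_\tau=O(1/\tau)$ is the bias caused by the threshold $\tau$. Their statement omits this bias and is false if its constants are uniform in $N$, as we show by example. Our upper bound gives their estimation and prediction rates whenever $b_\tau=O(\sqrt{(d+s)/N})$, and our lower bound shows that their theorem cannot hold otherwise.
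\end{abstract}

\section{Introduction}

When continuous labels are corrupted, a few large errors can dominate a least-squares fit. A common remedy is a loss that is quadratic up to a threshold $\tau$ and grows more slowly afterwards. Guo, Wang and Yi \cite{GWY} study a family of such losses. Their main theorem, Theorem~4.2, asserts that with $N$ samples and $d$ features the estimation error is $O(\sqrt{(d+s)/N})$ and the prediction error is $O(\sqrt{(ds+s^2)/N})$, outside an event of probability $O(e^{-s})$.

Their proof has three parts. An intermediate estimator confines the analysis to a ball. A deviation inequality for quadratic forms \cite{Spokoiny} bounds the gradient at the center. A random-matrix inequality then bounds the Hessian from below throughout the ball, which requires $\tau\gtrsim\sqrt d$.

We replace these by two elementary facts. The \emph{geometric} fact is that a convex function has its minimizers near a sphere if its gradient points roughly outward at each point of a coarse net of that sphere. The \emph{probabilistic} fact is that the empirical gradient at a fixed point is close to its mean. Some bound of the second kind is already needed in the usual argument, at the true parameter. We use it at $5^d$ points instead of one, and this is all the concentration we need.

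The statement in \cite{GWY} also needs a correction. It allows $\tau$ to stay fixed as $N$ grows, and the estimator can then be inconsistent under skewed noise. By centering our sphere at the bias vector, we obtain upper and lower bounds from the same argument. We therefore cover the entire stated range of $\tau$ and determine when the stated rate is valid.

\section{Related Work}

\textbf{Finite-Sample Huber Regression.}
The analysis in \cite{GWY} adapts that of Zhou, Bose, Fan and Liu \cite{ZBFL}, who treat the Huber loss with $\tau\asymp\sqrt{N/(d+s)}$. Sun, Zhou and Fan \cite{SZF} and Chen and Zhou \cite{CZ} reach the sample size $N\gtrsim d+s$ for that loss. The bias of order $1/\tau$, and inconsistency at fixed $\tau$, are well known in this literature. For symmetric noise, d'Orsi, Novikov and Steurer \cite{DNS} give a short proof in which local strong convexity comes from a covering argument, while Pensia, Jog and Loh \cite{PJL} derive it from a stability condition on the design. Each of these analyses pairs a gradient bound with a separate, uniform bound on empirical curvature. Our proof removes the second component.

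\textbf{Convexity and Monotonicity Arguments.}
In one dimension, the root of a monotone score can be trapped by checking signs at two fixed points, as in Huber \cite{Huber} and Catoni \cite{Catoni}. In fixed dimension, convexity turns pointwise control into uniform control; see Niemiro \cite{Niemiro}, who uses monotonicity of subgradients, and Hjort and Pollard \cite{HP}. These are the closest precedents for our method. Lemma~\ref{lem.net} is a $d$-dimensional form of the two-point argument. It uses the principle behind cutting-plane methods, that each gradient excludes a half-space. What we add is the observation that a net of constant resolution suffices, with no passage to a uniform bound, and that this gives the right dependence on both $d$ and $s$.

\section{Preliminaries}

We use the model of \cite{GWY}. An input $X$ has features $Z=\varphi(X)\in\R^d$ for a fixed map $\varphi$. Its clean and observed labels are
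\[
Y=\ip{Z}{\theta^*}+\varepsilon',\qquad \widetilde Y=Y+\varsigma(X,Y)\varepsilon''.
\]
Write $\nu\triangleq\widetilde Y-\ip{Z}{\theta^*}$ for the total noise, and put
\[
\sigma^2\triangleq\E\nu^2,\qquad \Sigma\triangleq\E(ZZ^\top),\qquad \zeta\triangleq\Sigma^{-1/2}Z,\qquad \|\theta\|_\Sigma\triangleq\|\Sigma^{1/2}\theta\|,
\]
where $\|\cdot\|$ is the Euclidean norm. The regularity conditions of \cite{GWY} are listed in Appendix~\ref{app.reg}. They require a moment of order above one for $\E(\nu^2\mid X)$, and sub-Gaussian tails for $\zeta$ and $|\nu|^\kappa\zeta$, for some $\kappa\ge0$. A \emph{constant} will mean a positive number depending only on the parameters in those conditions, and not on $d$, $N$, $s$ or $\tau$.

Given $N$ independent copies $(Z_i,\widetilde Y_i)$, let $\widehat\theta$ be a measurable minimizer of
\[
\Re(\theta)\triangleq\frac1N\sum_{i=1}^N\ell_\tau\big(\ip{Z_i}{\theta}-\widetilde Y_i\big),
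\qquad
\ell_\tau(t)\triangleq
\begin{cases}
t^2/2,&|t|\le\tau,\\[2pt]
\dfrac{\tau}{\ell'(\tau)}\{\ell(|t|)-\ell(\tau)\}+\dfrac{\tau^2}{2},&|t|>\tau.
\end{cases}
\]
The choice $\ell(t)=t$ gives the Huber loss. For $s>0$, we abbreviate
\[
\psi\triangleq\ell_\tau',\qquad \delta\triangleq\sqrt{\frac{d+s}{N}},\qquad M\triangleq\max\Big\{\tau,\frac{\tau}{\ell'(\tau)}\Big\}.
\]
The \emph{bias vector} is $m\triangleq\E\{\psi(\nu)\zeta\}$, and its length is $b_\tau\triangleq\|m\|$.

\section{Gradients on a Net: A Direct Route to the Error Bound}

Section~\ref{sec.main} states the guarantee and relates it to the statement in \cite{GWY}. Sections~\ref{sec.geo} and~\ref{sec.prob} present the two lemmas from which it follows. Complete proofs are in Appendix~\ref{app.tech}.

\subsection{Main Guarantee: Estimation and Prediction}\label{sec.main}

The assumption on the loss is that of \cite{GWY}.

\begin{assumption}\label{ass.ell}
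On $[\tau,\infty)$, the function $\ell$ is convex and twice differentiable, the ratio $\ell'(t)/t$ is non-increasing, and $0<\ell'(t)\le t^\kappa$.
\end{assumption}

\begin{theorem}\label{thm.main}
Under the conditions of Appendix~\ref{app.reg} and Assumption~\ref{ass.ell}, there are constants $C_1$ and $C$ with the following property. Let $d,N\ge1$ and $s>0$, and suppose that $\tau\ge C_1$ and $M\le\sigma/\delta$. Then $b_\tau\le C/\tau$, and
\begin{enumerate}[label=(\roman*)]
\item with probability at least $1-e^{-s}$,
\[
\tfrac12 b_\tau-C\sqrt{\frac{d+s}{N}}\;\le\;\|\widehat\theta-\theta^*\|_\Sigma\;\le\;\tfrac32 b_\tau+C\sqrt{\frac{d+s}{N}};
\]
\item if $Z_{\rm new}$ is a copy of $Z$ independent of the sample, then with probability at least $1-3e^{-s}$,
\[
|\ip{Z_{\rm new}}{\widehat\theta-\theta^*}|\le C\bigg(\sqrt s\,b_\tau+\sqrt{\frac{ds+s^2}{N}}\bigg).
\]
\end{enumerate}
\end{theorem}

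For comparison, Theorem~4.2 of \cite{GWY} assumes
\begin{equation}\label{eq.hyp}
d>10,\qquad \tau\ge\mathscr C_1(\sqrt d+\sigma),\qquad N>\mathscr C_2(d+s),\qquad M\le\sigma/\delta,
\end{equation}
and concludes that
\begin{align}
\mathbb P\big\{\|\widehat\theta-\theta^*\|_\Sigma\le\mathscr C^\dagger\delta\big\}&\ge1-5e^{-s},\label{eq.est}\\
\mathbb P\big\{|\ip{Z_{\rm new}}{\widehat\theta-\theta^*}|\le\mathscr C^\ddagger\sqrt s\,\delta\big\}&\ge1-7e^{-s}.\label{eq.pred}
\end{align}
With $\mathscr C_1=C_1$ and any $\mathscr C_2$, the conditions \eqref{eq.hyp} imply ours.

\begin{corollary}\label{cor.source}
Under the hypotheses of Theorem~\ref{thm.main}, let $\beta\triangleq b_\tau/\delta$. Then \eqref{eq.est} and \eqref{eq.pred} hold with $\mathscr C^\dagger=C+\frac32\beta$ and $\mathscr C^\ddagger=C(1+\beta)$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item if $\tau\ge\tau_0\sqrt{N/(d+s)}$ for some $\tau_0>0$, then $\beta\le C/\tau_0$;
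\item if the law of $\nu$ given $X$ is symmetric about zero, then $\beta=0$;
\item conversely, if $s\ge2$ and \eqref{eq.est} holds with some value of $\mathscr C^\dagger$, then $\beta\le2(\mathscr C^\dagger+C)$.
\end{enumerate}
\end{corollary}

If the constants in \cite{GWY} may depend on $\tau_0=\tau\delta$, as the analogous constants do in \cite{ZBFL}, then part~(a) gives their theorem in full. If the constants are meant to be uniform, then $\beta$ must be bounded by part~(c), and this is the only additional condition required. It does not follow from \eqref{eq.hyp}.

\begin{proposition}\label{prop.counter}
There is a model with the Huber loss, satisfying Appendix~\ref{app.reg} and Assumption~\ref{ass.ell}, in which \eqref{eq.hyp} does not imply \eqref{eq.est} for any fixed choice of $\mathscr C_1$, $\mathscr C_2$ and $\mathscr C^\dagger$.
\end{proposition}

\begin{remark}
The proof in \cite[Appendix~A.4]{GWY} also carries a term of order $1/\tau$. Its last step absorbs that term into $\delta$, which tacitly uses the lower bound on $\tau$ in part~(a). The ridge-penalized variant studied there is treated in Appendix~\ref{app.ridge}.
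\end{remark}

\subsection{Geometric Step: Locating a Zero from a Net}\label{sec.geo}

In the coordinates $u=\Sigma^{1/2}(\theta-\theta^*)$, the risk $F(u)\triangleq\Re(\theta^*+\Sigma^{-1/2}u)$ has gradient
\[
G(u)=\frac1N\sum_{i=1}^N\psi\big(\ip{\zeta_i}{u}-\nu_i\big)\zeta_i .
\]
It vanishes at $\widehat u\triangleq\Sigma^{1/2}(\widehat\theta-\theta^*)$. Since $\psi$ is non-decreasing, $G$ is \emph{monotone}, meaning that $\ip{G(u)-G(u')}{u-u'}\ge0$ for all $u,u'$. Fix a $1/2$-net $\mathcal N$ of the unit sphere consisting of at most $5^d$ unit vectors.

\begin{lemma}\label{lem.net}
Let $H:\R^d\to\R^d$ be monotone, $c\in\R^d$ and $r>0$. If $\|H(c+rv)-rv\|\le r/2$ for every $v\in\mathcal N$, then every zero of $H$ lies within distance $4r$ of $c$.
\end{lemma}

\subsection{Probabilistic Step: The Gradient at One Point}\label{sec.prob}

\begin{lemma}\label{lem.point}
Under the conditions of Appendix~\ref{app.reg} and Assumption~\ref{ass.ell}, there is a constant $C_0\ge1$ with the following property. If $\tau\ge1$ and $M\le\sigma/\delta$, then $b_\tau\le C_0/\tau$, and for each fixed $u$ with $\|u\|\le1$,
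\[
\|G(u)-(u-m)\|\le C_0\big(\delta+\|u\|/\tau\big)
\]
with probability at least $1-5^{-d}e^{-s}$.
\end{lemma}

The factor $5^{-d}$ pays for a union bound over the points $m+rv$, $v\in\mathcal N$. Theorem~\ref{thm.main} then follows from Lemma~\ref{lem.net} with center $m$ and radius $r=4C_0\delta+b_\tau/8$.

\section{Conclusion}

The error bound for the piecewise robust loss follows from monotonicity and one scalar concentration estimate. The argument uses no Hessian, intermediate estimator, matrix inequality or empirical-process theorem. It removes the requirements $d>10$ and $\tau\gtrsim\sqrt d$, and it shows that the parametric rate holds precisely when the bias is at most of that order. Appendix~\ref{app.limit} discusses its scope.

\appendix
\numberwithin{equation}{section}

\begin{center}
\bf\Large Appendix: Proofs and Discussion
\end{center}

\section{Technical Details}\label{app.tech}

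After some elementary facts and the regularity conditions, we prove the two lemmas and the theorem. The corollary, the counterexample and the ridge extension come last.

\paragraph{Notations.} For a random variable $U$, write $\|U\|_{L_q}\triangleq(\E|U|^q)^{1/q}$. We use the convention $|t|^0=1$.

\subsection{Preliminaries}

\paragraph{The net.} The construction is standard. Let $\mathcal N$ be a maximal set of unit vectors with pairwise distances above $1/2$. The balls of radius $1/4$ around its points are disjoint and lie in a ball of radius $5/4$, so $|\mathcal N|\le5^d$. By maximality, every unit vector $w$ is within $1/2$ of some $v\in\mathcal N$, and then $\ip vw=1-\|v-w\|^2/2\ge7/8$. Hence
\begin{equation}\label{eq.net}
\max_{v\in\mathcal N}\ip vz\ge\tfrac78\|z\|\qquad\text{for all }z\in\R^d.
\end{equation}

\paragraph{The score.} The function $\psi$ is odd and continuous, and $\psi(t)=t$ on $[-\tau,\tau]$. For $t>\tau$ we have $\psi(t)=\tau\ell'(t)/\ell'(\tau)$. Since $\ell'(t)/t$ is non-increasing, $t\ell''(t)\le\ell'(t)$, and so
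\[
0\le\psi'(t)=\frac{\tau\ell''(t)}{\ell'(\tau)}\le\frac{\ell'(t)/t}{\ell'(\tau)/\tau}\le1 .
\]
Thus $\psi$ is non-decreasing and $1$-Lipschitz. Together with $\ell'(t)\le t^\kappa$, this gives
\begin{equation}\label{eq.psi}
|\psi(t)|\le|t|\quad\text{and}\quad|\psi(t)|\le M\max(1,|t|^\kappa)\qquad\text{for all }t\in\R.
\end{equation}
The risk is a continuous, coercive function of the vector of fitted values, which ranges over a linear subspace. A minimizer therefore exists.

\subsection{Regularity Conditions}\label{app.reg}

These are the conditions of \cite[Appendix~A.2]{GWY}, with sub-Gaussianity expressed through moments.
\begin{enumerate}[label=(\roman*)]
\item $X$, $\varepsilon'$ and $\varepsilon''$ are independent, and both errors have mean zero and variance one.
\item The variable $V\triangleq1+\E\{\varsigma^2(X,Y)\mid X\}$ satisfies $\alpha\triangleq\E V^{1+\iota/2}<\infty$ for some $\iota>0$.
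\item $\Sigma$ is positive definite, and $\zeta$ and $|\nu|^\kappa\zeta$ are sub-Gaussian for some $\kappa\ge0$. That is, for some $K$, all unit vectors $w$ and all $q\ge1$,
\begin{equation}\label{eq.subg}
\big\|\max(1,|\nu|^\kappa)\ip\zeta w\big\|_{L_q}\le K\sqrt q .
\end{equation}
\end{enumerate}
Since $\nu=\varepsilon'+\varsigma(X,Y)\varepsilon''$, they imply $\E(\nu\mid X)=0$, $\E(\nu^2\mid X)=V$ and $\sigma\ge1$. Also $\E(\zeta\zeta^\top)=I_d$. Constants depend only on $\sigma,\alpha,\iota,\kappa$ and $K$.

\subsection{Proof of Lemma~\ref{lem.net}}

Suppose $H(c+z)=0$. By \eqref{eq.net}, choose $v\in\mathcal N$ with $\ip vz\ge\frac78\|z\|$, and put $g\triangleq H(c+rv)$. Monotonicity gives $\ip g{rv-z}\ge0$. Since $\|g-rv\|\le r/2$,
\begin{equation}\label{eq.cut}
\big(\tfrac78-\tfrac12\big)r\|z\|\le\ip gz\le\ip g{rv}\le\tfrac32r^2 .
\end{equation}
Hence $\|z\|\le4r$. \qed

\subsection{Proof of Lemma~\ref{lem.point}}

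Fix a unit vector $w$, and put $x\triangleq\ip\zeta w$ and $a\triangleq\ip\zeta u$. Then $\ip{G(u)}w$ is the average of $N$ independent copies of $W\triangleq\psi(a-\nu)x$.

\medskip\noindent\textbf{\underline{Step 1:} The mean.}
The function $h(t)\triangleq t-\psi(t)$ is odd and $1$-Lipschitz, and it vanishes on $[-\tau,\tau]$. So $|h'(t)|\le|t|/\tau$ almost everywhere, and
\[
|h(-\nu)|\le\nu^2/\tau,\qquad |h(a-\nu)-h(-\nu)|\le|a|(|\nu|+|a|)/\tau .
\]
Because $\E(\nu x)=0$ and $\E(ax)=\ip uw$, we have $\ip mw=\E\{h(-\nu)x\}$ and $\E W=\ip uw-\E\{h(a-\nu)x\}$. H\"older's inequality and \eqref{eq.subg} now give
\begin{align}
|\ip mw|&\le\tau^{-1}\E(V|x|)\le\tau^{-1}\alpha^{2/(2+\iota)}K\sqrt{1+2/\iota},\label{eq.bias}\\
|\E W-\ip{u-m}w|&\le\tau^{-1}\big\||\nu|+|a|\big\|_{L_2}\|a\|_{L_4}\|x\|_{L_4}\le4K^2(\sigma+1)\|u\|/\tau.\label{eq.mean}
\end{align}
As $w$ is arbitrary, the right-hand sides bound $b_\tau$ and $\|\E G(u)-(u-m)\|$, respectively.

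\medskip\noindent\textbf{\underline{Step 2:} The moments.}
Let $k\ge2$ be an integer and $y\triangleq\max(1,|\nu|^\kappa)|x|$. Apply the first bound in \eqref{eq.psi} to two factors and the second bound to the other $k-2$. This gives
\[
\E|\psi(\nu)x|^k\le M^{k-2}\,\E(\nu^2x^2y^{k-2})\le M^{k-2}\,\E(Ay^k),
\]
where $A$, and an exponent $p>1$, are chosen as follows.
\begin{itemize}
\item If $\kappa=0$, then $y=|x|$ is a function of $X$. Conditioning on $X$, we take $A=V$ and $p=1+\iota/2$, so that $\E A^p=\alpha$.
\item If $\kappa>0$, put $\gamma\triangleq\min(\kappa,1/2)$. Since $|\nu|^\gamma|x|\le y$, we take $A=|\nu|^{2-2\gamma}$ and $p=1/(1-\gamma)$, so that $\E A^p=\sigma^2$.
\end{itemize}
Let $p'$ be the exponent conjugate to $p$. By H\"older's inequality and \eqref{eq.subg},
\[
\E(Ay^k)\le\|A\|_{L_p}\big(K\sqrt{p'k}\big)^k,\qquad \E|ax|^k\le(2K^2k)^k .
\]
Since $\psi$ is odd and $1$-Lipschitz, $|W|\le|\psi(\nu)x|+|ax|$. Using $1\le M\le\sigma/\delta$ and $k^k\le e^kk!$, we obtain a constant $L$ such that
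\begin{equation}\label{eq.mom}
\E|W|^k\le k!\,L^k\delta^{2-k}\qquad\text{for all }k\ge2 .
\end{equation}

\medskip\noindent\textbf{\underline{Step 3:} The tail.}
We use Bernstein's classical calculation. For $t\triangleq\delta/(2L)$, the inequality $\log z\le z-1$ and \eqref{eq.mom} give
\[
\log\E e^{t(W-\E W)}\le\E\big(e^{tW}-1-tW\big)\le\sum_{k\ge2}(tL)^k\delta^{2-k}=\delta^2/2 .
\]
By independence and Markov's inequality,
\[
\mathbb P\big\{\ip{G(u)-\E G(u)}w>9L\delta\big\}\le e^{-9N\delta^2/2+N\delta^2/2}=e^{-4(d+s)}\le25^{-d}e^{-s}.
\]
A union bound over $w\in\mathcal N$ and \eqref{eq.net} show that $\|G(u)-\E G(u)\|\le11L\delta$ with probability at least $1-5^{-d}e^{-s}$. Together with \eqref{eq.bias} and \eqref{eq.mean}, this proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm.main} (i)}

Take $C_1\triangleq32C_0\sigma$. Lemma~\ref{lem.point} gives $b_\tau\le C_0/\tau$, and $\tau\le M$ gives $\delta\le\sigma/\tau$. Hence
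\begin{equation}\label{eq.small}
\max\{C_0/\tau,\;C_0\delta,\;b_\tau\}\le1/32 .
\end{equation}
Let $r\triangleq4C_0\delta+b_\tau/8$. The points $m+rv$, $v\in\mathcal N$, are deterministic and have norm at most $b_\tau+r\le1$. By Lemma~\ref{lem.point} and a union bound, with probability at least $1-e^{-s}$,
\[
\|G(m+rv)-rv\|\le C_0\delta+\frac{b_\tau+r}{32}=\frac r4+\frac r{32}\le\frac r2\qquad\text{for all }v\in\mathcal N .
\]
On this event, Lemma~\ref{lem.net} yields
\[
\|\widehat u-m\|\le4r=16C_0\delta+b_\tau/2 .
\]
Since $\|\widehat u\|=\|\widehat\theta-\theta^*\|_\Sigma$ and $\|m\|=b_\tau$, the triangle inequality gives both bounds. \qed

\subsection{Proof of Theorem~\ref{thm.main} (ii)}\label{app.pred}

For $s<1$ there is nothing to prove, since $3e^{-s}>1$. Let $s\ge1$. The prediction error is $|\ip{\zeta_{\rm new}}{\widehat u}|$, where $\zeta_{\rm new}\triangleq\Sigma^{-1/2}Z_{\rm new}$. Condition on the sample, so that $\widehat u$ is fixed. Markov's inequality and \eqref{eq.subg} with $q=s$ give
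\[
\mathbb P\big\{|\ip{\zeta_{\rm new}}{\widehat u}|>eK\sqrt s\,\|\widehat u\|\big\}\le e^{-s}.
\]
Combine this with the upper bound in part~(i), enlarging $C$. \qed

\subsection{Proof of Corollary~\ref{cor.source}}

Substituting $b_\tau=\beta\delta$ into Theorem~\ref{thm.main} gives \eqref{eq.est} and \eqref{eq.pred}. For (a), $\beta\le C/(\tau\delta)\le C/\tau_0$. For (b), $\psi$ is odd, so $\E\{\psi(\nu)\mid X\}=0$ and $m=0$. For (c), we have $6e^{-s}<1$, so the events in \eqref{eq.est} and Theorem~\ref{thm.main}~(i) intersect. On their intersection, $b_\tau/2-C\delta\le\mathscr C^\dagger\delta$. \qed

\subsection{Proof of Proposition~\ref{prop.counter}}

Take $d=11$ and $Z=X=(1,g_2,\dots,g_{11})$, with independent standard normal $g_j$. Let $\varsigma\equiv1$, and let $\varepsilon'+1$ and $\varepsilon''+1$ be standard exponential variables, independent of each other and of $X$. Take $\ell(t)=t$ and $\kappa=0$. All the conditions hold, with $\Sigma=I_{11}$, $\sigma^2=2$ and $M=\tau$.

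Given $\mathscr C_1,\mathscr C_2,\mathscr C^\dagger$, fix $s=2$ and $\tau\ge\max\{2,\,C_1,\,\mathscr C_1(\sqrt{11}+\sqrt2)\}$. The noise $\nu$ has mean zero, is at least $-2$, and is unbounded above. The first coordinate of $m$ is therefore
\[
\E\psi(\nu)=-\E\max(\nu-\tau,0)<0 .
\]
So $b_\tau$ is positive and does not depend on $N$. For all large $N$, both \eqref{eq.hyp} and the hypotheses of Theorem~\ref{thm.main} hold, while $\beta=b_\tau/\delta\to\infty$. By Corollary~\ref{cor.source}~(c), \eqref{eq.est} fails for all sufficiently large $N$. \qed

\subsection{Ridge-Regularized Extension}\label{app.ridge}

\begin{proposition}
Under the hypotheses of Theorem~\ref{thm.main}, let $\widehat\theta_\lambda$ minimize $\Re(\theta)+\frac\lambda2\|\theta\|^2$, where $\lambda\ge0$ and $\rho\triangleq\lambda\|\Sigma^{-1/2}\theta^*\|\le1/8$. With probability at least $1-2e^{-s}$,
\[
\|\widehat\theta_\lambda-\theta^*\|_\Sigma\le20(C_0\delta+b_\tau+\rho).
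\]
With probability at least $1-3e^{-s}$, the prediction error is at most $eK\sqrt s$ times this bound.
\end{proposition}

\begin{proof}
Put $\Phi(u)\triangleq F(u)+\lambda\ip{\Sigma^{-1/2}\theta^*}u$, $H\triangleq\nabla\Phi$ and $z\triangleq\Sigma^{1/2}(\widehat\theta_\lambda-\theta^*)$. Up to a term not depending on $u$, the penalized risk is $\Phi(u)+\frac\lambda2\|\Sigma^{-1/2}u\|^2$. Hence $\Phi(z)\le\Phi(0)$.

Let $r\triangleq4(C_0\delta+b_\tau+\rho)$, which is at most $1$ by \eqref{eq.small}. By Lemma~\ref{lem.point}, with probability at least $1-2e^{-s}$ we have $\|H(0)\|\le r/4$ and $\|H(rv)-rv\|\le r/2$ for all $v\in\mathcal N$. Convexity of $\Phi$ then gives
\[
\ip{H(rv)}{z-rv}\le\Phi(z)-\Phi(rv)\le\Phi(0)-\Phi(rv)\le-\ip{H(0)}{rv}\le r^2/4 .
\]
Choosing $v$ as in \eqref{eq.cut}, we get $\frac38r\|z\|\le\frac32r^2+\frac14r^2$, so $\|z\|\le5r$. The prediction bound follows as in Appendix~\ref{app.pred}.
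\end{proof}

In the regime $\lambda\le\mathscr C_3\delta$ of \cite[Appendix~A.3]{GWY}, we have $\rho\le\mathscr C_3\|\Sigma^{-1/2}\theta^*\|\delta$. This is at most $1/8$ once $\mathscr C_2\ge64\mathscr C_3^2\|\Sigma^{-1/2}\theta^*\|^2$, and the penalty leaves the rates unchanged.

\section{Discussion: Limitations}\label{app.limit}

Like the theorem in \cite{GWY}, our result concerns a fixed feature map and does not address the joint training of GRAIN's components. The prediction bound is for an independent draw from the input distribution, which is how we read a ``future input''. No finite bound can hold for all inputs at once when the features fill $\R^d$ and $\widehat\theta\ne\theta^*$. Finally, a net of constant resolution determines the error only up to constant factors. It does not give the finer Bahadur expansions obtained for the Huber loss in \cite{ZBFL,CZ}.

\end{document}
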